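# Copying in Macrocanonical Texture Models: Real-Valued versus Quantized Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** A macrocanonical texture model is the distribution of maximal entropy which matches, in expectation, some statistics of an exemplar. We ask whether a small number of local statistics prevents its samples from being copies of the exemplar. For real-valued periodic images with a Gaussian reference it does not. For every image size and accuracy we build a very wide softplus network with a $2\times2$ receptive field and three statistics. It satisfies the known rank condition for existence at almost every exemplar, and its model reproduces most exemplars up to translation. Quantized images behave differently. With $d$ pixels and $q$ gray levels, any $p$ statistics of $r\times r$ patches retain at most $136\,r\sqrt{pd}\,\log q$ nats of the exemplar. Together with the trivial bound $d\log q$, this is optimal up to a constant factor when $p\ge2$ and $r\ge\max(16,\sqrt{8\log_q d})$.

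## 1 Introduction

An exemplar-based synthesis method should produce images which resemble its input without reproducing it. Patch-based methods such as [6] are known to copy large regions. Maximum entropy models address this by retaining a few spatial averages of local features and being as random as possible otherwise. They were developed for quantized images in [18] and combined with convolutional networks in [12]. In recent work the features themselves are learned [17], so it is useful to know which properties of these models hold for every choice of features.

De Bortoli, Desolneux, Galerne and Leclaire [4] extended the theory to real-valued images. They proved that for network features with a surjective Jacobian at the exemplar, the model exists and is a Gibbs measure with a positive density. More general existence criteria are given in [5]. These results are qualitative. One would like to strengthen them into a guarantee that samples differ from the exemplar when the statistics are few and local. Bruna and Mallat [2] use Jacobian conditions to control the entropy rate of microcanonical models, but for fixed features and in the limit of large images.

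For quantized images, the information that a model can retain is measured by its Shtarkov sum [16,10]. The classical estimate $(p/2)\log d$ [15] is asymptotic and concerns a fixed regular family. Counting the possible values of the statistics, as in [14], requires bounded integer features. Counting patch histograms gives nothing once there are more possible patches than pixels. We know of no earlier nontrivial bound for arbitrary real features in that regime.

We answer the question in both settings. Section 2 recalls the models. In Section 3 we show that the hypotheses of [4] allow no guarantee against copying: three statistics of $2\times2$ patches can force the model to reproduce even a white noise exemplar (Theorem 1). The network depends on the image size, the reference and the accuracy, but not on the exemplar, and its width is not controlled. A single statistic cannot do this on large images. In Section 4 we show that quantization restores a guarantee, whatever the depth, width and weights of the network. At most $O(r\sqrt{pd})$ pixels' worth of information is retained (Theorem 2), so copying uniform noise requires at least of order $d/r^2$ statistics. An example attains this rate when $p\ge2$, $pr^2\le d$ and the patches are not too small (Theorem 3). Limitations are discussed in Section 5.

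## 2 Maximum entropy models

### 2.1 Local statistics

Images are defined on $\Omega=(\mathbb Z/N\mathbb Z)^2$, with $N\ge2$ and $d=N^2$. Logarithms are natural unless a base is shown, and $\Pi(g)$ is the expectation of $g$ under $\Pi$. For $r\le N$ let $W_r=\{0,\dots,r-1\}^2$. The *patch* of $x$ at $k$ is $x_{k+W_r}=(x(k+w))_{w\in W_r}$.

**Definition 1.** Statistics $f$ with values in $\mathbb R^p$ are *$r$-local* if $f(x)=d^{-1}\sum_{k\in\Omega}F(x_{k+W_r})$ for some measurable $F$.

Channel means and layer means of a convolutional network with unit stride, periodic padding and receptive field $r\times r$ are $r$-local.

Let $\Pi_J$ be the probability distribution proportional to a reference function $J$. For real-valued images we take $J(x)=\exp(-\varepsilon\|x\|^2)$ with $\varepsilon>0$, as in [4]. Thus $\Pi_J=\mu^{\otimes\Omega}$ with $\mu$ a centered Gaussian law.

**Definition 2.** A distribution $\Pi$ is *feasible* for the exemplar $x_0$ if $\Pi(f)=f(x_0)$. The *macrocanonical model* $\widetilde\Pi_{x_0}$ is the feasible distribution which minimizes $\mathrm{KL}(\Pi|\Pi_J)$.

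A minimizer with finite divergence is unique by strict convexity. We will use the variational inequality
$$\mathrm{KL}(\Pi|\Pi_J)\ge\Pi(G)-\log\Pi_J(e^G),\tag{1}$$
which holds for all bounded measurable $G$.

### 2.2 Existence results

Define
$$\Lambda(\theta)=\log\Pi_J\big(e^{-\langle\theta,f-f(x_0)\rangle}\big),\qquad \frac{\mathrm d\Pi_\theta}{\mathrm d\Pi_J}=e^{-\langle\theta,f-f(x_0)\rangle-\Lambda(\theta)}.$$
The Gibbs measure $\Pi_\theta$ does not depend on $x_0$. We need two results of [4] on real-valued images.

**(A)** [4, Theorem 1]. Suppose that $f$ is bounded and that
$$\Pi_J\big(\langle\theta,f-f(x_0)\rangle<0\big)>0\quad\text{for all }\theta\ne0.\tag{2}$$
Then $\Lambda$ has a minimizer $\tilde\theta$, and $\widetilde\Pi_{x_0}=\Pi_{\tilde\theta}$.

**(B)** [4, Proposition 1]. The same conclusion holds if $f$ consists of layer means of a network whose activation is $\mathcal C^1$ with at most linear growth, and the Jacobian $df(x_0)$ has rank $p$. Channel means are covered by [5, Proposition 5].

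Under (2), applied to $\theta$ and $-\theta$, no $\langle\theta,f\rangle$ with $\theta\neq 0$ is almost surely constant. Hence $\Lambda$ is strictly convex and $\tilde\theta$ is unique.

## 3 Real-valued images

Fix $N$, $\varepsilon$ and $\eta\in(0,1)$. The set of *$\eta$-copies* of $x_0$ is
$$\mathsf C_\eta(x_0)=\{x\in\mathbb R^\Omega:\ \|x-x_0(\cdot+k)\|_\infty\le\eta\ \text{ for some }k\in\Omega\}.$$

One local statistic $h$ can encode a discretized image up to translation. Prescribing its mean is a weak constraint, and we would like to prescribe the mean of $h^2$ as well, but $h^2$ is not local. We therefore make $h^2$ appear in the entropy. Two further statistics force samples to contain a very rare pixel value. The cheapest way to supply this value will be through special images whose cost under $\Pi_J$ includes a large multiple of $h^2$. Maximizing the entropy then makes the variance of $h$ small.

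### 3.1 Piecewise constant features

*Types.* Partition $\mathbb R$ into finitely many nondegenerate intervals, called *levels*, so that those of length at most $\eta$ have total $\mu$-mass at least $1-\eta/(5d)$. Let $T=\lceil5d^2/\eta\rceil$. A *type* is a pair made of a level and a *tag* in $\{1,\dots,T\}$. Let $\mathsf Y$ be the finite set of maps from $\Omega$ to types.

List the $2\times2$ patches of types as $P_0,\dots,P_m$, with $P_0$ and $P_m$ constant. Set
$$H(P_i)=(d+1)^{i-m},\qquad h(y)=d^{-1}\sum_{k\in\Omega}H(y_{k+W_2})\in(0,1].$$
Distinct values of $h$ differ by at least $\gamma=d^{-1}(d+1)^{-m}$. The next lemma is the usual reconstruction from overlapping patches, see [13].

**Lemma 1.** *Let $y_0\in\mathsf Y$ have pairwise distinct tags. Then $\min h<h(y_0)<\max h$, and every $y$ with $h(y)=h(y_0)$ is a translate of $y_0$.*

*Proof.* The extreme values $H(P_0)$ and $H(P_m)$ are attained by constant images, and no patch of $y_0$ is constant. This gives the first claim.

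The digits of $h(y)/\gamma$ in base $d+1$ count the occurrences of each patch. If $h(y)=h(y_0)$, the patch of $y$ at $k$ is therefore the patch of $y_0$ at some position $\pi(k)$. For $w\in W_2$ we get $y_0(\pi(k)+w)=y(k+w)=y_0(\pi(k+w))$. Since the tags are distinct, $\pi(k+w)=\pi(k)+w$, so $\pi$ is a translation. ∎

*Ranks and states.* Put
$$\zeta=\frac{\eta\gamma^2}{4},\qquad\beta=\frac{\eta}{5d(1+d|\mathsf Y|)}.$$
All quantities introduced so far are now fixed. Let $L$ be a large integer. A *rank* is an element of $\{1,\dots,L\}$. The possible *states*, with their probabilities and their weights $\omega$, are as follows.

| State | Probability | Weight $\omega$ |
|---|---|---|
| head $(y,0)$, for each $y\in\mathsf Y$ | $\beta L^{-\zeta^3h(y)^2}$ | $1+\zeta^2$ |
| relay $(y,k)$, for each $y\in\mathsf Y$, $k\in\Omega\setminus\{0\}$ | $\beta$ | $0$ |
| mute | $\beta$ | $0$ |
| idle | the remaining mass | $1$ |

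The idle state has probability at least $1-\eta/(5d)\ge\beta$.

Since $\mu$ has no atom, we can cut each level into subintervals indexed by a tag, a rank and a state. We do this so that level, tag, rank and state are independent under $\mu$, the tag and rank are uniform, and the state has the law above. Each pixel $v$ of a real-valued image $x$ then has a type, a rank $j(v)$, a state $s(v)$ and a weight $\omega(v)$. We write $h(x)$ for the value of $h$ on the types of $x$.

*Legal images.* A $2\times2$ patch is *legal* in either of two cases:

- its four states belong to $\{\text{idle},\text{mute}\}$;
- there are $y\in\mathsf Y$ and $k\in\Omega$ such that, for each $w\in W_2$, the pixel at offset $w$ has state $(y,k+w)$ and type $y(k+w)$.

Let $V(x)$ be the number of illegal patches of $x$. Suppose that $V(x)=0$ and that $x$ has a head $(y,0)$ at $v_0$. Passing from patch to overlapping patch shows that every pixel $v$ has state $(y,v-v_0)$ and type $y(v-v_0)$. In particular the head is unique and $h(x)=h(y)$.

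The three statistics are
$$f_1(x)=\frac1d\sum_v\omega(v)L^{j(v)},\qquad f_2(x)=\frac1d\Big(\sum_v\omega(v)L^{2j(v)}+L^{2L+1}V(x)\Big),\qquad f_3(x)=h(x).\tag{3}$$
They are 2-local and take finitely many values.

Call an exemplar *good* if its levels have length at most $\eta$, its tags are distinct, all its states are idle, and any two of its ranks differ by at least 2. For large $L$ each of the four conditions fails with probability at most $\eta/5$. Hence
$$\Pi_J(\text{good})\ge1-4\eta/5.\tag{4}$$

### 3.2 Entropy estimates

Let $x_0$ be good and $h_0=h(x_0)$. Let $j_0$ be its largest rank, attained at $v_0$. Then
$$dL^{-j_0}f_1(x_0)=1+\rho_1,\qquad dL^{-2j_0}f_2(x_0)=1+\rho_2,\qquad\text{with }\ 0<\rho_2<\rho_1\le dL^{-2}.\tag{5}$$
Below, $o(1)$ refers to $L\to\infty$ and is uniform over good exemplars and feasible distributions.

**Lemma 2.** *For large $L$, condition (2) holds and*
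$$\frac{\mathrm{KL}(\widetilde\Pi_{x_0}|\Pi_J)}{\log L}\le1-\zeta^2+\zeta^4+\zeta^3h_0^2+o(1).$$

*Proof.* Let $y(k)$ be the type of $x_0$ at $v_0+k$. We define three events. Each prescribes the same types as $x_0$, together with the following conditions.

- $\mathsf A_1$: every pixel $v$ has state $(y,v-v_0)$, and $j(v_0)=j_0$.
- $\mathsf A_2$: the pixel $v_0$ is idle with rank $j_0-1$, and all others are mute.
- $\mathsf A_3$: all pixels are mute.

Ranks which are not mentioned are left free. For some $c>0$ independent of $L$ and $x_0$,
$$\Pi_J(\mathsf A_1)\ge cL^{-1-\zeta^3h_0^2},\qquad\Pi_J(\mathsf A_2)\ge cL^{-1},\qquad\Pi_J(\mathsf A_3)\ge c.$$
On these events $V=0$ and $h=h_0$. The vector $(dL^{-j_0}f_1,\,dL^{-2j_0}f_2)$ takes the respective values
$$(1+\zeta^2,1+\zeta^2),\qquad(L^{-1},L^{-2}),\qquad(0,0).\tag{6}$$
Set
$$\alpha_2=\frac{(\rho_1-\rho_2)L^2}{L-1},\qquad\alpha_1=\frac{1+\rho_2-\alpha_2L^{-2}}{1+\zeta^2},\qquad\alpha_3=1-\alpha_1-\alpha_2.$$
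By (5), $0<\alpha_2\le d/(L-1)$ and $\alpha_1=(1+\zeta^2)^{-1}+o(1)$. All three weights are therefore positive for large $L$. Comparing (5) and (6) shows that $\Pi'=\sum_i\alpha_i\Pi_J(\cdot\,|\mathsf A_i)$ is feasible. By convexity,
$$\mathrm{KL}(\Pi'|\Pi_J)\le\big(\alpha_1(1+\zeta^3h_0^2)+\alpha_2\big)\log L-\log c.$$
Since $(1+\zeta^2)^{-1}\le1-\zeta^2+\zeta^4$, this gives the stated bound once the model is known to exist.

To prove (2), suppose that $\langle\theta,f-f(x_0)\rangle\ge0$ almost surely. This function has mean zero under $\Pi'$, so it vanishes on each $\mathsf A_i$. The points (6) are affinely independent, hence $\theta_1=\theta_2=0$. By Lemma 1, $h-h_0$ takes both signs with positive probability, hence $\theta_3=0$. Existence now follows from (A). ∎

**Lemma 3.** *Every feasible $\Pi$ satisfies*
$$\frac{\mathrm{KL}(\Pi|\Pi_J)}{\log L}\ge1-\zeta^2+\zeta^3\,\Pi(h^2)-o(1).$$

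*Proof.* Let $n(x)$ be the number of pixels of rank $j_0$. Let $b(x)=1$ if $V(x)=0$ and $x$ has a head, and $b(x)=0$ otherwise. Write $t(v)=L^{j(v)-j_0}$.

For large $L$, the constraint on $f_2$ and (5) give
$$\Pi\Big(\sum_v\omega(v)t(v)^2\Big)\le2,\qquad\Pi(V>0)\le2/L.$$
If $j(v)>j_0$ then $t(v)\le t(v)^2/L$. If $j(v)<j_0$ then $\omega(v)t(v)\le2/L$. An image with $V=0$ has at most one head, so the pixels of rank $j_0$ have total weight at most $n+\zeta^2b+d\,\mathbf 1_{V>0}$. The constraint on $f_1$ therefore yields
$$1\le\Pi\Big(\sum_v\omega(v)t(v)\Big)\le\Pi(n)+\zeta^2\Pi(b)+o(1).\tag{7}$$

We apply (1) to $G=(n+\zeta^3h^2b)\log L$. Let $\chi(s)=L^{\zeta^3h(y)^2}$ if $s$ is a head $(y,0)$, and $\chi(s)=1$ for the other states. When $b(x)=1$, the head $(y,0)$ of $x$ satisfies $h(y)=h(x)$. Consequently
$$e^{G(x)}\le\prod_vL^{\mathbf 1\{j(v)=j_0\}}\,\chi(s(v)).$$
Under $\Pi_J$ these $2d$ factors are independent and each has mean at most 2. Thus
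$$\frac{\mathrm{KL}(\Pi|\Pi_J)}{\log L}\ge\Pi(n)+\zeta^3\Pi(h^2b)-o(1).$$
By (7) and the inequality $h^2b\ge h^2-(1-b)$, the right-hand side is at least
$$1-\zeta^2+\zeta^3\Pi(h^2)+(\zeta^2-\zeta^3)\big(1-\Pi(b)\big)-o(1).$$
The term containing $\Pi(b)$ is nonnegative. ∎

**Proposition 1.** *For the statistics (3) with $L$ large enough, every good exemplar satisfies $\widetilde\Pi_{x_0}(\mathsf C_\eta(x_0))\ge1-\eta/2$.*

*Proof.* Under $\widetilde\Pi_{x_0}$ the mean of $h$ is $h_0$. By Lemmas 2 and 3, its variance is at most $\zeta+o(1)$, hence at most $2\zeta$ for large $L$. Chebyshev's inequality gives $\widetilde\Pi_{x_0}(h\ne h_0)\le2\zeta/\gamma^2=\eta/2$. If $h(x)=h_0$, then by Lemma 1 the image $x$ has the same levels as a translate of $x_0$. These levels have length at most $\eta$. ∎

### 3.3 Neural network features

We now pass to smooth features. Let $\varphi(t)=\log(1+e^t)$ be the softplus function. It is analytic, has linear growth, and satisfies $\varphi(t)-\varphi(-t)=t$. Since it is continuous and not a polynomial, networks with one hidden layer of $\varphi$ units approximate every continuous function uniformly on compact sets [11].

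**Theorem 1 (Copying with three statistics).** *Let $N\ge2$, $\varepsilon>0$ and $\eta\in(0,1)$. There is a five-layer convolutional softplus network with receptive field $2\times2$ whose last three layer means $f:\mathbb R^d\to\mathbb R^3$ have the following properties.*

1. *For almost every $x_0$, $df(x_0)$ has rank 3. In particular (B) applies and $\widetilde\Pi_{x_0}$ is a Gibbs measure.*
2. *For all $x_0$ in a set of $\Pi_J$-measure at least $1-\eta$, we have $\widetilde\Pi_{x_0}(\mathsf C_\eta(x_0))\ge1-\eta$.*

*The same holds with the three output channel means of a three-layer network.*

*Proof.* Fix $L$ so that (4) and Proposition 1 hold. Denote by $f^\star$ the statistics (3), and by $F$ their patch function.

*Approximation.* Let $\sigma(t)=\varphi(t+1)-\varphi(t)$ and $\psi=\varphi\circ\sigma$. Then $\psi$ is an analytic increasing bijection from $\mathbb R$ onto a bounded interval. An invertible affine change of the statistics affects neither the model nor (2). We may therefore assume that $F$ takes its finitely many values in $\psi(\mathbb R)^3$.

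Each $\psi^{-1}\circ F_i$ is an almost everywhere limit of continuous functions, hence of networks $g_i^{(n)}$ with one hidden layer. The statistics
$$f_i^{(n)}(x)=d^{-1}\sum_k\psi\big(g_i^{(n)}(x_{k+W_2})\big),\qquad i=1,2,3,$$
are uniformly bounded and converge almost everywhere to $f^\star_i$. They are the output channel means of a three-layer network, whose second layer has channels $\varphi(g^{(n)}_i+1)$ and $\varphi(g^{(n)}_i)$.

*Rank.* Consider the functions $\bar g_i(z)=z(0)+i$ of a patch $z$. They are also networks with one hidden layer, and the corresponding Jacobian has entries $\psi'(x(k)+i)/d$. Distinct translates of the nonzero integrable function $\psi'$ are linearly independent, as the Fourier transform shows. Since $d\ge3$, some $3\times3$ minor is thus nonzero at some image $\bar x$.

For the networks $(1-\tau)g^{(n)}+\tau\bar g$, this minor at $\bar x$ is analytic in $\tau$ and nonzero at $\tau=1$. It is therefore nonzero for some $\tau_n\in(0,1/n)$. Replace $g^{(n)}$ by this combination, which preserves boundedness and convergence of $f^{(n)}$. The minor is analytic in $x$, so $df^{(n)}$ has rank 3 almost everywhere.

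*Layer means.* For the five-layer version, put $z_l=\sigma(g_l^{(n)})\in(0,1)$ and let $\kappa>0$. For $i=1,2,3$, give layer $2+i$ the seven channels
$$\varphi(z_i),\qquad\varphi(\pm\kappa z_l)\quad(l=1,2,3).$$
This is possible because each $z_l$ is a linear function of the preceding layer. Seven times the mean of layer $2+i$, minus $6\log2$, tends uniformly to $f_i^{(n)}$ as $\kappa\to0$, and its gradient at $\bar x$ converges too. For a small enough $\kappa=\kappa_n$ these statistics retain the properties above. We denote them again by $f^{(n)}$.

*Convergence of the models.* For almost every good $x_0$, we have $f^{(n)}(x_0)\to f^\star(x_0)$ and all the $df^{(n)}(x_0)$ have rank 3. Fix such an $x_0$. By dominated convergence, the convex functions $\Lambda_n$ associated with $f^{(n)}$ converge pointwise, hence locally uniformly, to the function $\Lambda$ associated with $f^\star$. By Lemma 2, $\Lambda$ has a unique minimizer, so the minimizers of $\Lambda_n$ converge to it.

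The densities of the models then converge almost everywhere, and by Scheffé's lemma the models converge in total variation. By Proposition 1, the mass of $\mathsf C_\eta(x_0)$ exceeds $1-\eta$ for all large $n$. This holds for almost every good $x_0$, so (4) gives the second claim for $n$ large enough. ∎

The conclusion is not specific to Gaussian exemplars.

**Corollary 1.** *For fixed $N$ and $\varepsilon$ there is one sequence of such networks for which, at Lebesgue-almost every $x_0$, the models converge weakly to $d^{-1}\sum_k\delta_{x_0(\cdot+k)}$.*

*Proof.* Take $\eta=2^{-n}$ and apply the Borel–Cantelli lemma. For almost every $x_0$ the models concentrate on the translates of $x_0$. They are translation invariant, which identifies the limit. ∎

### 3.4 A single statistic

With one statistic, local or not, Chernoff's argument bounds the probability of copying white noise by $O(1/d)$ for fixed $\eta$ and $\varepsilon$.

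**Proposition 2.** *Let $p=1$ and assume that $\widetilde\Pi_{x_0}$ is a Gibbs measure for almost every $x_0$. If $\delta=d\,\mu([-\eta,\eta])^d<1$, then*
$$\int\widetilde\Pi_{x_0}(\mathsf C_\eta(x_0))\,\mathrm d\Pi_J(x_0)\le\frac3{\log(1/\delta)}.$$

*Proof.* Write $D(x_0)=\mathrm{KL}(\widetilde\Pi_{x_0}|\Pi_J)=-\Lambda(\tilde\theta)$. By Markov's inequality, one of $\Pi_J(f\ge f(x_0))$ and $\Pi_J(f\le f(x_0))$ is at most $e^{-D(x_0)}$. When $x_0\sim\Pi_J$, each of these tail probabilities is at most $u$ with probability at most $u$. Hence $\Pi_J(D>t)\le2e^{-t}$ and $\Pi_J(D)\le2$.

Since $\Pi_J(\mathsf C_\eta(x_0))\le\delta$, inequality (1) with $G=\log(1/\delta)\mathbf 1_{\mathsf C_\eta(x_0)}$ gives
$$\widetilde\Pi_{x_0}(\mathsf C_\eta(x_0))\log(1/\delta)\le D(x_0)+\log2.$$
It remains to integrate in $x_0$. ∎

## 4 Quantized images

### 4.1 Memory of a model

Pixels now take values in a set $\mathsf Q$ of size $q\ge2$, and $J$ is any product of positive functions of single pixels. By [3, Theorem 3.2], the model $\widetilde\Pi_{x_0}$ always exists and is a limit of Gibbs measures $\Pi_\theta$. Moreover, every feasible $\Pi$ satisfies
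$$\mathrm{KL}(\Pi|\Pi_J)=\mathrm{KL}(\Pi|\widetilde\Pi_{x_0})+\mathrm{KL}(\widetilde\Pi_{x_0}|\Pi_J).\tag{8}$$

**Definition 3.** The *memory* of the statistics $f$ is
$$M(f)=\log\sum_{x\in\mathsf Q^\Omega}\ \sup_{\theta\in\mathbb R^p}\Pi_\theta(x).$$

This is the logarithm of the Shtarkov sum [16], also called maximal leakage [10]. It is at most $d\log q$. The following standard consequences explain its role.

**Lemma 4.** *Let $X_0$ have law $\nu$. Given $X_0$, draw $X$ from $\widetilde\Pi_{X_0}$, or from any Gibbs measure whose parameter depends on $X_0$. For any sets $\mathsf C(x_0)\subset\mathsf Q^\Omega$,*
$$\mathbb P\big(X\in\mathsf C(X_0)\big)\le e^{M(f)}\max_x\nu\{x_0:x\in\mathsf C(x_0)\}.$$
*If $J=1$, the Shannon entropies satisfy $\mathbb E[\mathrm{Ent}(\widetilde\Pi_{X_0})]\ge\mathrm{Ent}(\nu)-M(f)$.*

*Proof.* For the first claim, bound $\mathbb P(X=x\,|X_0)$ by $\sup_\theta\Pi_\theta(x)$ and sum. For the second, (8) with $\Pi=\delta_{x_0}$ gives $\mathrm{Ent}(\widetilde\Pi_{x_0})=-\log\widetilde\Pi_{x_0}(x_0)$. Jensen's inequality then gives $\mathbb E\log[\widetilde\Pi_{X_0}(X_0)/\nu(X_0)]\le M(f)$. ∎

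### 4.2 A bound for arbitrary features

We cut the image into about $p$ blocks and dissect each block recursively. Recursive halving was used by Gusfield [8] to count parametric shortest paths, see also [7]. Refining a partition of the parameter space one level at a time is the method of [1]. Here the quantities to be controlled are partition functions, which we replace by exponentials of affine functions on each cell.

**Theorem 2 (Memory of local statistics).** *For all $r$-local $f:\mathsf Q^\Omega\to\mathbb R^p$,*
$$M(f)\le136\,r\sqrt{pd}\,\log q.$$

*Proof.* Write $\Pi_\theta(x)\propto\exp\sum_ku_k(\theta,x)$, where $u_k$ is affine in $\theta$ and depends on $x$ only through $x_{k+W_r}$. Let $m=\lceil\sqrt p\,\rceil\le2\sqrt p$. If $N<rm$, the bound $d\log q$ suffices. Otherwise let $K\ge0$ be the largest integer with $m2^K\le N/r$.

*Dissection.* Cut each axis into $m2^K$ arcs with lengths in $[r,2r]$. Their products are the rectangles of generation 0. Grouping them four by four gives generations $1,\dots,K$, and the last generation has $m^2$ rectangles. For a rectangle $R$ put
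$$u_R=\sum_{k\in R}u_k,\qquad R^\circ=\{v:\ v-W_r\subset R\},\qquad\partial R=(R+W_r)\setminus R^\circ.$$
Thus $u_R$ depends only on the pixels in $R^\circ\cup\partial R$, and no $u_k$ with $k\notin R$ depends on those in $R^\circ$. If $R$ has generation $j$ and sides $a,a'\le2^{j+1}r$, then
$$|\partial R|\le(a+r-1)(a'+r-1)-(a-r+1)(a'-r+1)\le8r^22^j.\tag{9}$$

Define $S_R=R^\circ$ if $j=0$. If $R$ has children $R_1,\dots,R_4$, define $S_R=R^\circ\setminus\bigcup_iR_i^\circ$, so that $\partial R\cup S_R=\bigcup_i\partial R_i$. In both cases the set $\partial R\cup S_R$ has at most
$$B_j=q^{16r^22^j}$$
configurations.

*Inductive claim.* Let $\delta=4^{-K}$, $\xi_{-1}=0$ and $\xi_j=4\xi_{j-1}+2\delta$, so that $\xi_K\le3$. Starting from $\mathcal P_{-1}=\{\mathbb R^p\}$, we build successively finer partitions $\mathcal P_0,\dots,\mathcal P_K$ of $\mathbb R^p$ with the following property. For every cell $C\in\mathcal P_j$, every $R$ of generation $j$ and every $y\in\mathsf Q^{\partial R}$, there are an affine function $\ell$ and a probability distribution $\pi$ on $\mathsf Q^{R^\circ}$ such that, for all $\theta\in C$,
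$$e^{u_R(\theta,y,z)}\le e^{\ell(\theta)}\pi(z)\ \text{ for all }z\in\mathsf Q^{R^\circ},\qquad\sum_ze^{u_R(\theta,y,z)}\ge e^{\ell(\theta)-\xi_j}.\tag{10}$$

Fix a cell of $\mathcal P_{j-1}$, a rectangle $R$ of generation $j$ and a boundary value $y$. Write $z=(s,z')$ with $s\in\mathsf Q^{S_R}$.

- If $j=0$, then $z'$ is empty. Set $\ell_s=u_R(\cdot,y,s)$ and $\pi_s=1$.
- If $j\ge1$, then $(y,s)$ fixes the boundaries of the four children. Let $\ell_s$ be the sum of their affine functions and $\pi_s$ the product of their distributions.

In both cases, on the cell,
$$e^{u_R(\theta,y,s,z')}\le e^{\ell_s(\theta)}\pi_s(z'),\qquad\sum_{z'}e^{u_R(\theta,y,s,z')}\ge e^{\ell_s(\theta)-4\xi_{j-1}}.\tag{11}$$

Let $I=\lceil\delta^{-1}\log(B_j/\delta)\rceil$. We obtain $\mathcal P_j$ by splitting each cell according to the truth values of
$$\ell_s(\theta)-\ell_{s'}(\theta)\ge i\delta,\qquad0\le i\le I,\tag{12}$$
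simultaneously for all $R,y,s,s'$.

Fix a new cell and a pair $(R,y)$. The tests with $i=0$ show that one index $s^*$ maximizes $\ell_s$ throughout the cell. Let $i_s$ be the largest $i\le I$ such that $\ell_{s^*}-\ell_s\ge i\delta$ on the cell. Put $w_s=e^{-i_s\delta}$ and $w=\sum_sw_s$. Then $e^{\ell_s}\le w_se^{\ell_{s^*}}$ for every $s$, and $e^{\ell_s}\ge e^{-\delta}w_se^{\ell_{s^*}}$ when $i_s<I$.

The indices with $i_s=I$ have total weight at most $\delta$. The other indices include $s^*$, so they have total weight at least 1. It follows that
$$\sum_se^{\ell_s}\ge\frac{e^{-\delta}}{1+\delta}\,w\,e^{\ell_{s^*}}\ge e^{-2\delta}\,w\,e^{\ell_{s^*}}.$$
Together with (11), this proves (10) for $\ell=\ell_{s^*}+\log w$ and $\pi(s,z')=(w_s/w)\pi_s(z')$.

*Number of cells.* A family of $n\ge p$ affine inequalities on $\mathbb R^p$ has at most $\sum_{i\le p}\binom ni\le(en/p)^p$ patterns of truth values. In (12) there are at most $4p\cdot4^K$ rectangles, $B_j^2$ triples $(y,s,s')$ per rectangle, and $I+1\le B_j\delta^{-2}$ thresholds. Each cell therefore splits into at most $(4e\cdot64^KB_j^3)^p$ parts. Using $(K+1)(3+5K)\le10\cdot2^K$ and $2^K\le N/(r\sqrt p)$, we get
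$$\log|\mathcal P_K|\le p\big[(K+1)(3+5K)+96r^22^K\log q\big]\le111\,r\sqrt{pd}\,\log q.$$

*Summation.* Let $\Gamma$ be the union of the sets $\partial R$ over the rectangles of generation $K$. By (9), $|\Gamma|\le8m^2r^22^K\le16r\sqrt{pd}$. The complement of $\Gamma$ is the disjoint union of the sets $R^\circ$, and the corresponding blocks of pixels are independent under $\Pi_\theta$ given $x_\Gamma$. For $\theta$ in a cell $C\in\mathcal P_K$, (10) gives
$$\Pi_\theta(x)\le\Pi_\theta(x\,|\,x_\Gamma)\le e^{3m^2}\prod_R\pi_{C,R,x_{\partial R}}(x_{R^\circ}).$$
The right-hand side does not depend on $\theta\in C$, and its sum over $x$ is $e^{3m^2}q^{|\Gamma|}$. Hence
$$M(f)\le\log|\mathcal P_K|+|\Gamma|\log q+3m^2.$$
Finally $3m^2\le3mN\le9r\sqrt{pd}\,\log q$, and $111+16+9=136$. ∎

For example, let $X_0$ be uniform noise. Call $x$ a copy of $x_0$ if it agrees with a translate of $x_0$ on at least 90% of the pixels. There are at most $2^{d/2}$ sets of at most $d/10$ pixels, so a fixed $x$ is a copy of $X_0$ with probability at most $d\,q^{-0.4d}$. By Lemma 4, the model outputs a copy with probability at most
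$$d\,q^{\,136r\sqrt{pd}-0.4d}.$$
This is exponentially small unless $p$ is at least of order $d/r^2$, whereas three statistics suffice in Theorem 1.

### 4.3 A matching example

The example rests on the fact that the square of an integer is a sum of products of two of its digits. The same identity gives the correlation polytope a planar projection with exponentially many vertices, see [9]. We lay these products out as multiplication tables which translation invariant statistics can read.

**Theorem 3 (Optimality).** *Let $p\ge2$ and $\max(16,\sqrt{8\log_qd})\le r\le N$. There are $r$-local statistics $f:\mathsf Q^\Omega\to\mathbb R^p$ and a set $\mathcal E$ of exemplars, no two of which are translates, with the following properties. For each $x_0\in\mathcal E$, every feasible distribution is supported on the translates of $x_0$. Moreover,*
$$M(f)\ge\log|\mathcal E|\ge\frac1{1296}\min\big(d,\,r\sqrt{pd}\big)\log q.$$

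*Proof.* Put $g=\lfloor r/2\rfloor$, $a=\lfloor r/8\rfloor\ge r/12$ and $n=\lfloor N/g\rfloor\ge N/r$. The *slots* are the squares $(ig,jg)+W_a$ for $0\le i,j<n$. Any $g$ consecutive rows or columns include at most $a$ which meet a slot. A window of side $r-1\le2g$ thus contains at most $4a^2\le(r-1)^2/8$ slot pixels.

*Locating patches.* Fill the pixels outside the slots with independent uniform values $z$. For $k\ne k'$, at least $3(r-1)^2/4$ offsets $w\in W_{r-1}$ put both $k+w$ and $k'+w$ outside the slots. The corresponding equations $z(k+w)=z(k'+w)$ form a loopless multigraph of maximum degree 2, so a spanning forest contains at least half of them. They all hold with probability at most $q^{-3(r-1)^2/8}<d^{-2}$.

By a union bound we can fix $z$ so that, for every pair $k\ne k'$, one of these equations fails. Call an image *framed* if it equals $z$ outside the slots. A patch of side $r-1$ or $r$ which occurs in framed images then occurs at only one position. In particular, distinct framed images are not translates.

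*Exemplars.* Let $m=\min(\lfloor\sqrt{p-1}\rfloor,n)$, $b=\lfloor n/m\rfloor$ and $B=q^{\lfloor a^2/2\rfloor}$. A slot can encode a pair of digits from $\{0,\dots,B-1\}$, and we fix such an encoding. Choose $m^2$ disjoint blocks of $b\times b$ adjacent slots, and give the remaining slots a fixed content.

Let $\mathcal E$ consist of the framed images obtained as follows. For each block $\alpha$, choose digits $c_{\alpha,0},\dots,c_{\alpha,b-1}$ and write $(c_{\alpha,i},c_{\alpha,j})$ in slot $(i,j)$ of that block. We have $\lfloor a^2/2\rfloor\ge r^2/324$, $b\ge n/(2m)$ and $m\ge\min(\sqrt p/2,N/r)$. Therefore
$$\log_q|\mathcal E|=\lfloor a^2/2\rfloor\,b\,m^2\ge\min(d,r\sqrt{pd})/1296.$$

Call an $r\times r$ patch *admissible* if it occurs in a member of $\mathcal E$. Suppose that all patches of an image $x$ are admissible. Adjacent patches share a patch of side $r-1$, so their positions are adjacent in the same way. After a translation, each patch of $x$ thus agrees with some member of $\mathcal E$ at the same position.

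Since $g+a\le r$, two neighboring slots fit in one patch. Within each block of $x$, the first digit of slot $(i,j)$ therefore depends only on $i$, the second depends only on $j$, and the two agree when $i=j$. Hence $x$ is a translate of a member of $\mathcal E$.

*Statistics.* We use one statistic $f_\alpha$ per block and one more statistic $f_0$. Any remaining coordinates of $f$ are zero. The patch functions are defined as follows, with all unspecified values equal to zero.

- Take an admissible patch positioned at the corner of slot $(i,j)$ of block $\alpha$, where this slot holds $(c,c')$. Set $F_0=d\,cc'B^{i+j}$, and set $F_\alpha=d\,cB^i$ if $i=j$.
- On inadmissible patches, set $F_0$ equal to a large constant.

On translates of members of $\mathcal E$ we have $f_\alpha=\sum_ic_{\alpha,i}B^i$ and $f_0=\sum_\alpha f_\alpha^2$. For $x_0\in\mathcal E$ consider
$$U(x)=f_0(x)-2\sum_\alpha f_\alpha(x_0)f_\alpha(x)+\sum_\alpha f_\alpha(x_0)^2.$$
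On those translates $U(x)=\sum_\alpha(f_\alpha(x)-f_\alpha(x_0))^2$. If the constant is large enough, $U$ is positive on all other images, for every $x_0\in\mathcal E$. So $U$ is nonnegative and vanishes exactly on the translates of $x_0$.

Since $U$ is affine in $f$, every feasible $\Pi$ satisfies $\Pi(U)=0$ and is supported on these translates. Finally $\sup_\theta\Pi_\theta(x)\ge\widetilde\Pi_{x_0}(x)$, so each of the $|\mathcal E|$ disjoint orbits contributes at least 1 to $e^{M(f)}$. ∎

On a finite set of patches, approximation by networks becomes exact interpolation, because a dense subspace of a finite-dimensional space is the whole space. Up to an affine change, these statistics are therefore channel means of a softplus network as in Section 3.3.

## 5 Perspectives

The passage from quantized to real-valued images in [4] preserves the Gibbs form of the model, but it loses the protection against copying given by Theorem 2. For real-valued images, such a protection must use more than the number of statistics, the receptive field, the depth and the rank of the Jacobian.

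Both constructions are worst cases. The networks of Theorem 1 are extremely large and read very fine digits of the pixel values, and those of Theorem 3 use weights of very different magnitudes. They do not show that a trained network such as VGG copies its exemplar. Theorem 2 is also not numerically informative at the image sizes and receptive fields used in [4].

Two questions remain open. The first is whether two local statistics can copy real-valued white noise. The second is how wide a network must be for the conclusion of Theorem 1 to hold.
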